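\documentclass[runningheads]{llncs}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb,bm}
\usepackage{hyperref}

\def\vzero{{\mathbf{0}}}
\def\vb{{\mathbf{b}}}
\def\vc{{\mathbf{c}}}
\def\ve{{\mathbf{e}}}
\def\vo{{\mathbf{o}}}
\def\vp{{\mathbf{p}}}
\def\vu{{\mathbf{u}}}
\def\vv{{\mathbf{v}}}
\def\vw{{\mathbf{w}}}
\def\vx{{\mathbf{x}}}
\def\vy{{\mathbf{y}}}
\def\vz{{\mathbf{z}}}
\def\vX{{\mathbf{X}}}
\def\vY{{\mathbf{Y}}}
\def\vxi{{\bm{\xi}}}
\def\vD{{\bm{\Delta}}}
\def\R{{\mathbb{R}}}
\def\F{{\mathcal{F}}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\begin{document}
\title{Gradient Regularization Cannot Replace Momentum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Gradient regularization reshapes a loss function by adding a penalty on its gradient norm. If the penalty coefficient may vary and be negative, descent on the penalized loss solves quadratics of condition number $\kappa$ in the optimal $\mathcal{O}(\sqrt{\kappa}\log(1/\epsilon))$ iterations, without momentum. We prove that this is impossible beyond quadratics. Our result covers every method that evaluates at most $s$ gradients per iteration and moves in their span. The coefficients may have any sign, change at every iteration, and depend continuously on the objective. For each $s$ there is an exponent $\theta>1/2$ such that these methods need $\Omega(\kappa^{\theta}\log(1/\epsilon))$ iterations on smooth strongly convex functions. They also miss Nesterov's $1/T^2$ rate on smooth convex functions by a polynomial factor. This applies to Constrained Gradient Descent (CGD) with exact or finite-difference Hessian products, sharpness-aware minimization, extragradient and explicit Runge--Kutta steps, and momentum methods restarted every $s$ steps. We further show that every fixed schedule that is fully accelerated on quadratics amplifies the error exponentially on some function whose Hessian stays within one percent of a multiple of the identity.

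\keywords{Gradient Regularization \and Acceleration \and Lower Bounds.}
\end{abstract}

\section{Introduction}

Gradient descent (GD) is slow on ill-conditioned problems. The standard remedy is momentum, which reduces the iteration count from order $\kappa$ to order $\sqrt{\kappa}$ \cite{nesterov}, the best possible for a first-order method \cite{ny}. A different remedy is to keep the algorithm and change the landscape. Gradient regularization \cite{barrett,karakida} does so by descending on $g=f+\lambda\|\nabla f\|^2$ in place of $f$. Saxena, Bodas and Yardi \cite{cgd} study it as an optimizer, under the name Constrained Gradient Descent (CGD). They prove linear convergence, but also observe that a positive $\lambda$ worsens the condition number of a quadratic. They leave open what can be gained from other penalty functions, and from schedules $\{\lambda_k\}$ that use both signs.

A small example suggests that much can be gained. Take $f(\vx)=\frac12(x_1^2+100x_2^2)$ and $\lambda=-1/202$. Then $g(\vx)=\frac{50}{101}\|\vx\|^2$ is perfectly round, and a single step reaches the minimizer. More generally, negative coefficients let CGD reproduce the Chebyshev method of Young \cite{young}, which attains the $\sqrt{\kappa}$ rate on all quadratics. Arata \cite{arata} recently nested such negative penalties to improve the conditioning near a minimizer. It is therefore natural to ask whether some penalty, schedule or nesting makes momentum unnecessary.

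We show that the answer is no. The obstruction is shared by all methods that use a bounded number $s$ of gradients in an iteration and then discard them. We call these \emph{$s$-stage methods}.

The case $s=1$ is GD with varying step-sizes, and it has been studied closely. The silver schedule of Altschuler and Parrilo \cite{silver} needs about $\kappa^{0.7864}\log(1/\epsilon)$ steps. Ma and Chen \cite{machen} proved that predetermined nonnegative step-sizes cannot match Nesterov's rate. Ye and Liu \cite{yeliu} reached the silver exponent, and Jeong and Hong \cite{jeong} proved that the silver rate is sharp for all predetermined real step-sizes. Divilkovskiy \cite{div} showed that rules which branch on observed values can do slightly better. Lower bounds are also known for time-invariant methods on smooth convex functions \cite{arjevani} and for the heavy-ball method \cite{goujaud,mazhang}.

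These results do not settle $s\ge2$. Already in finite-difference CGD, the gradient at the iterate enters the trial point and the update with different coefficients, so the query points do not form a GD trajectory. For larger $s$, one iteration may run Nesterov's method internally, or use huge coefficients that cancel on every quadratic. To our knowledge, the only lower bound available for time-varying $s$-stage methods was the classical $\sqrt{\kappa}$ bound. Our contributions are as follows:
\begin{itemize}
\item For every $s$ we find $\theta>1/2$ and $C$ such that no $s$-stage schedule of length $T$ guarantees a contraction of the squared error better than $\exp(-CT\kappa^{-\theta})$ (Theorem~\ref{thm:fixed}). The same holds for CGD with the exact Hessian (Theorem~\ref{thm:exact}).
\item We extend the bound to coefficients that depend continuously on the objective (Theorem~\ref{thm:main}). This includes every continuously differentiable penalty of the gradient norm, as well as exact line search. On smooth convex functions, the worst-case error is then $\Omega(T^{-1/\theta})$ with $1/\theta<2$ (Corollary~\ref{cor:rates}).
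\item We show that full acceleration on quadratics forces exponential error growth on a function that is almost a round quadratic (Corollary~\ref{cor:diverge}).
\end{itemize}
The result is qualitative: our gap $\theta-1/2$ is extremely small and depends on $s$. For predetermined GD, the bound of \cite{jeong} is much stronger. Discontinuous rules, such as backtracking, and guarantees in expectation for randomized rules are not covered.

The proof borrows three ideas. Sending a method into unused orthogonal directions goes back to \cite{ny}, and is applied to long steps in \cite{machen}. Averaging the logarithm of a contraction factor over the curvature is the potential-theoretic view of Chebyshev acceleration, used for example in \cite{arcsine}. Treating continuous rules by a fixed point resembles deterministic calibration \cite{kakade}. The new ingredients are a polynomial measure of how strongly a multi-stage step reacts to non-quadratic terms, and a construction that exploits all strongly reacting steps on one function.

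Section~\ref{sec:prelim} defines the methods. Section~\ref{sec:fixed} proves the bound for fixed schedules, and Section~\ref{sec:variants} treats exact and adaptive variants. We then revisit negative regularization and close with open problems.

\section{Notation and Preliminaries}\label{sec:prelim}

Vectors are written in boldface, $\|\cdot\|$ is the Euclidean or spectral norm, and $H$ is the Hessian of $f$. Let $\F_{\mu,L}$ be the set of $C^\infty$ functions $f:\R^n\to\R$, in any dimension $n$, with $\mu I\preceq H\preceq LI$, and let $\kappa=L/\mu$. We translate each function so that its minimizer is $\vzero$ and its minimum is $0$. An \emph{instance} is a pair $(f,\vx_0)$ with $f\in\F_{\mu,L}$ and $\|\vx_0\|=1$. The direct sum $f_1\oplus f_2$ is the function $(\vy_1,\vy_2)\mapsto f_1(\vy_1)+f_2(\vy_2)$.

An \emph{$\eta$-bowl} of curvature $\omega>0$ is a function
\begin{equation}\label{eq:bowl}
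f(\vy)=\omega\left(\tfrac12\|\vy\|^2+V(\vy)\right),
\end{equation}
where $V$ is $C^\infty$, has compact support in $\R^n\setminus\{\vzero\}$, and satisfies $\|\nabla^2V\|\le\eta$ everywhere. It belongs to $\F_{\mu,L}$ when $\eta\le1/2$ and $\omega\in[2\mu,L/2]$.

\subsection{Multi-Stage Methods}

An \emph{$s$-stage step} with real coefficients $(a_{ij})_{1\le j<i\le s+1}$ maps $\vx$ to $\vx^+$ by
\begin{equation}\label{eq:step}
\vy_i=\vx-\sum_{j<i}a_{ij}\nabla f(\vy_j)\quad(1\le i\le s+1),\qquad \vx^+=\vy_{s+1}.
\end{equation}
We call $\vy_1=\vx,\ldots,\vy_s$ its \emph{query points}. A \emph{schedule} $\Theta$ lists the coefficients of $T$ such steps, and produces the iterates $\vx_1,\ldots,\vx_T$. On the function $\frac{\omega}{2}\|\vy\|^2$, step $k$ multiplies the iterate by $q_k(\omega)$, where $q_k$ is a polynomial of degree at most $s$ with $q_k(0)=1$. We write $P=\prod_{k=0}^{T-1}q_k$.

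The two forms of CGD in \cite{cgd}, with time-varying parameters, are
\begin{align*}
\textbf{(CGD) }\ \vx_{k+1}&=\vx_k-\alpha_k\left(\nabla f_k+2\lambda_kH_k\nabla f_k\right),\\
\textbf{(CGD-FD) }\ \vx_{k+1}&=\vx_k-\alpha_k\Big(\nabla f_k+2\lambda_k\frac{\nabla f(\vx_k+r_k\nabla f_k)-\nabla f_k}{r_k}\Big),
\end{align*}
where $\nabla f_k=\nabla f(\vx_k)$ and $H_k=H(\vx_k)$. CGD-FD is a two-stage method, and so are extragradient and sharpness-aware minimization (SAM) \cite{sam}. Nesting the finite-difference penalty $d$ times gives $2^d$ stages. A momentum or conjugate gradient method restarted every $s$ steps has $s$ stages. For exact CGD, a schedule is the list $(\alpha_k,\lambda_k)_k$, the query points are the iterates, and we put $s=2$.

\subsection{Adaptive Rules}

Fix $T$, $\mu$ and $L$. A \emph{rule} $\mathcal{R}$ assigns a schedule to each instance. It may inspect the whole function $f$ at no cost.

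\begin{definition}[Regular Rule]\label{def:regular}
For $g_0>0$, let $\mathcal{I}(g_0)$ be the set of instances on which the run chosen by $\mathcal{R}$ has $\|\nabla f\|\ge g_0$ at all query points. The rule is regular if it is bounded and continuous on each $\mathcal{I}(g_0)$. Here instances of a fixed dimension converge if their starting points converge and $f$, $\nabla f$ and $H\nabla f$ converge uniformly on bounded sets.
\end{definition}

The bound may depend on $T,\mu,L,g_0$ in any way. Fixed schedules are regular. By induction on the queries, so is any rule whose coefficients are continuous functions, wherever the gradients are nonzero, of the observed function values and inner products of gradients. In particular, descent on $f+h_k(\|\nabla f\|)$ is regular for any $h_k\in C^1(0,\infty)$, since it is CGD with $\lambda_k=h_k'(\|\nabla f_k\|)/(2\|\nabla f_k\|)$. The normalized radius of SAM and exact line search along the gradient are further examples. The descent test of \cite{cgd} never alters a step when $f$ is convex and $\lambda_k\ge0$, and we omit it.

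\subsection{Two Facts About Polynomials}

The first fact is an elementary form of the Remez inequality.

\begin{lemma}\label{lem:remez}
Let $Q$ be a polynomial of degree at most $d\ge1$, let $I\subset\R$ be an interval, and let $a\in(0,1)$. For all $\omega\in I$ outside a set of length $a|I|$, we have $|Q(z)|\le(1+6d/a)^d|Q(\omega)|$ for every complex $z$ with $|z-\omega|\le3|I|$.
\end{lemma}
\begin{proof}
Assume $Q\not\equiv0$, and remove from $I$ the points within $a|I|/(2d)$ of a root. For a remaining $\omega$ and each root $\zeta$, we have $|z-\zeta|\le(1+6d/a)|\omega-\zeta|$. Multiply over the roots. \qed
\end{proof}

The second fact concerns the measure over which we will average the curvature. For $\omega_0>0$ and $\theta\in[1/2,3/4]$, let
\begin{equation}\label{eq:nu}
d\nu(\omega)=\frac{\sin\pi\theta}{\pi}\,\frac{\omega_0^\theta}{\omega(\omega-\omega_0)^\theta}\,d\omega\qquad(\omega>\omega_0).
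\end{equation}
Its density is at least $\frac15\omega_0^\theta\omega^{-1-\theta}$, and is at most $\omega_0^\theta\omega^{-1-\theta}$ for $\omega\ge2\omega_0$.

\begin{lemma}\label{lem:nu}
The measure $\nu$ is a probability measure. For $t\ge\omega_0$,
\begin{gather}
\nu([t,\infty))\le2(\omega_0/t)^\theta,\qquad\int_{\omega_0}^t\omega\,d\nu\le2\omega_0^\theta t^{1-\theta},\label{eq:tails}\\
\int\log|1-\omega/t|\,d\nu(\omega)=\pi\cot(\pi\theta)\,\nu([t,\infty)).\label{eq:potential}
\end{gather}
\end{lemma}
\begin{proof}
By scaling, take $\omega_0=1$. The Beta integral gives $\int\frac{\omega}{\omega-z}\,d\nu=(1-z)^{-\theta}$ for $z\notin[1,\infty)$. Setting $z=0$ gives total mass one. The bounds in \eqref{eq:tails} then follow from the density, the first being trivial for $t\le2$.

Let $U(z)=\int\log|1-\omega/z|\,d\nu$ for $\operatorname{Im}z>0$. Its derivative in the real direction is $-\operatorname{Re}[(1-z)^{-\theta}/z]$. Substituting $\omega=|z|x$ on $\omega\ge2$ shows that $U(z)=\mathcal{O}(|z|^{-\theta})$ as $z\to\infty$. Integrate the derivative along the horizontal ray from $t+\mathrm{i}y$ and let $y\downarrow0$. Dominated convergence gives $U(t)=\cos(\pi\theta)\int_t^\infty(x-1)^{-\theta}x^{-1}dx$, which is \eqref{eq:potential}. \qed
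\end{proof}

\section{A Lower Bound for Fixed Schedules}\label{sec:fixed}

At $\theta=1/2$ the right side of \eqref{eq:potential} vanishes, so a step makes no progress on average over the curvature. This is the source of the $\sqrt\kappa$ bound for quadratics. At $\theta=1/2+\delta$, each root of $q_k$ earns progress of order $\delta$. We will take this progress back by perturbing the gradient by a relative amount $\delta$. The perturbation may help the method by a further $\mathcal{O}(\delta)$ on the steps that we do not control. On the steps that we do control, the harm exceeds any fixed multiple of $\delta$ once $\delta$ is small.

Fix $s\ge1$ and $\eta\in(0,1/2]$. Let $\chi(\vy)$ be a smooth function of $\|\vy\|^2$ that equals $1$ near $\vzero$ and vanishes for $\|\vy\|\ge1$. There is a constant $C_0$, independent of the dimension, such that $\vy\mapsto\vc^T\vy\,\chi(4\vy/d)$ has gradient norm at most $C_0\|\vc\|$ and Hessian norm at most $C_0\|\vc\|/d$. Set
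\[
c_1=\frac{\eta}{(1+4C_0)^{s}},\quad B=(1+1/c_1)^s,\quad B_1=s(8B+1)^s,\quad D=32\cdot4^{s+2}B_1 .
\]
The parameter $\delta\in(0,1/(2sBD)]$ is chosen in Section~\ref{sec:average}. Let $\tau=4^{s+2}\delta$, so that $32B_1\tau=D\delta\le1/2$. In this section, $c$ and $C$ denote positive constants that depend only on $s$ and $\eta$, while $C_\delta$ may also depend on $\delta$. We measure a perturbation by
\[
N(V)=\max\Big\{\sup_{\vy}\|\nabla^2V(\vy)\|,\ \sup_{\vy\ne\vzero}\frac{\|\nabla V(\vy)\|}{\delta\|\vy\|}\Big\}.
\]
This quantity is unchanged when $V$ is replaced by $A^2V(\cdot/A)$ with $A>0$.

\subsection{Sensitivity of a Step}

Consider one step \eqref{eq:step}, with polynomial $q$, on a function of the form \eqref{eq:bowl}. Writing $\vb_j=\nabla V(\vy_j)$, we have
\begin{equation}\label{eq:linear}
\vy_i=\vx-\omega\sum_{j<i}a_{ij}(\vy_j+\vb_j).
\end{equation}
Nearby query points have similar $\vb_j$, so the size of the coefficients says little about the effect of $V$. We therefore compare each query with an earlier one.

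A \emph{tree} is a map $\pi$ on $\{1,\ldots,s\}$ with $\pi(i)\in\{0,\ldots,i-1\}$. There are $s!$ trees. Given a tree, put $\vb_0=\vzero$ and define increments and gaps by
\[
\vD_i=\vb_i-\vb_{\pi(i)},\qquad
\vw_i=\begin{cases}\vy_i-\vy_{\pi(i)}&\text{if }\pi(i)\ge1,\\ \delta\vy_i&\text{if }\pi(i)=0.\end{cases}
\]
For arbitrary vectors $\vb_j$, induction in \eqref{eq:linear} gives
\begin{equation}\label{eq:expand}
\vy_i=p_i(\omega)\vx+\sum_{j<i}R_{ij}(\omega)\vD_j,
\end{equation}
where $p_i$ and $R_{ij}$ are polynomials of degree less than $i$, with $R_{ij}(0)=0$ and $p_{s+1}=q$. We abbreviate $R_j=R_{s+1,j}$.

Let $\ve_0,\ldots,\ve_s$ be orthonormal. The \emph{model step} of $\pi$ solves \eqref{eq:linear} from $\vx=\ve_0$, choosing successively
\[
\vD_i=c_1d_i\ve_i,\qquad d_i=\|\vw_i\|.
\]
We write $\bar\vy_i$ for its points. From now on, $d_i$ always refers to the model step. Define
\[
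\gamma_j=c_1d_j|R_j(\omega)|,\qquad G_\pi(\omega)=\Big(\sum_{j=1}^s\gamma_j^2\Big)^{1/2},\qquad G(\omega)=\min_\pi G_\pi(\omega).
\]
We call $G$ the \emph{sensitivity} of the step. For a GD step of size $\alpha$, it equals $c_1\delta|\alpha|\omega$.

\begin{lemma}\label{lem:sens}
The following hold for every step and every $\omega>0$.
\begin{enumerate}
\item[(a)] Each $G_\pi^2/\omega^2$ is a polynomial in $\omega$ of degree at most $2s(s+1)$.
\item[(b)] Let $V$ be any smooth function with $N(V)\le1$. For each tree, the step from $\vx$ satisfies $\|R_j\vD_j\|\le B\gamma_j\|\vx\|$ for all $j$. Consequently,
\[
\|\vx^+-q(\omega)\vx\|\le sB\,G(\omega)\|\vx\|.
\]
\item[(c)] $G(\omega)\ge c\,\delta\omega|q'(\omega)|$.
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{eq:expand}, $\vw_i=Q_{i0}\vx+\sum_{1\le j<i}Q_{ij}\vD_j$ for polynomials $Q_{ij}$ of degree at most $s$. In the model step, orthogonality gives
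\begin{equation}\label{eq:d}
d_i^2=Q_{i0}^2+c_1^2\sum_{1\le j<i}Q_{ij}^2d_j^2 .
\end{equation}
Hence $d_i^2$ is a polynomial of degree at most $2si$. Since $R_j(0)=0$, (a) follows.

For (b), the condition $N(V)\le1$ gives $\|\vD_i\|\le\|\vw_i\|$. We claim that $\|\vw_i\|\le(1+1/c_1)^{i-1}d_i\|\vx\|$. Indeed, \eqref{eq:d} gives $|Q_{i0}|\le d_i$ and $|Q_{ij}|d_j\le d_i/c_1$. By induction,
\[
\|\vw_i\|\le\Big(1+\frac1{c_1}\sum_{1\le j<i}(1+1/c_1)^{j-1}\Big)d_i\|\vx\|=(1+1/c_1)^{i-1}d_i\|\vx\|.
\]
Multiplying by $|R_i|$ gives the first bound. Summing in \eqref{eq:expand} for a minimizing tree gives the second.

For (c), apply (b) to $V=\frac{\delta t}{2}\|\vy\|^2$ with $|t|\le1$. This yields $|q(\omega(1+\delta t))-q(\omega)|\le sBG(\omega)$. Markov's inequality for polynomials in $t$ then gives $\delta\omega|q'(\omega)|\le s^3BG(\omega)$. \qed
\end{proof}

\subsection{Steering a Single Step}

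The next lemma is a converse to Lemma~\ref{lem:sens}(b). A few small bumps can move the output, in any chosen direction, by an amount comparable to $G$. The step may query points near its own output, where we will later need other bumps. We therefore control the step only up to its last influential query.

\begin{lemma}\label{lem:steer}
Suppose $G(\omega)>0$, and let $\ve_0,\ldots,\ve_s\in\R^n$ be orthonormal. There exist an index $m\in\{1,\ldots,s\}$, numbers $\gamma\ge G(\omega)/B_1$ and $\rho\in(0,\tau/4]$, and a vector $\vo\in\spn(\ve_1,\ldots,\ve_{m-1})$ with $\|\vo\|\le B_1\gamma$, for which the following holds. Let
\[
E=\spn(\ve_0,\ldots,\ve_{m-1}),\qquad K=\{\vy:\dist(\vy,E)\le\tau\|\vy\|\}.
\]
For $\vxi,\vv\in\R^n$ with $\vxi\perp\ve_0$, $\|\vxi\|\le\rho$ and $\|\vv\|\le1$, there is a $C^\infty$ function $V_{\vxi,\vv}$ such that:
\begin{enumerate}
\item[(a)] $N(V_{\vxi,\vv})\le\eta$, and $\nabla V_{\vxi,\vv}(\vy)$ is continuous in $(\vxi,\vv,\vy)$.
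\item[(b)] All the supports lie in one compact subset of $K\setminus\{\vzero\}$.
\item[(c)] If $\|\vxi\|=\rho$, the support does not meet the line $\R\ve_0$.
\item[(d)] If $N(V)\le1$ and $\nabla V=\nabla V_{\vxi,\vv}$ on $K$, the step from $\vx=\ve_0+\vxi$ satisfies
\[
\|\vx^+-q(\omega)\vx-\vo-\gamma\vv\|\le\gamma/4 .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
The point $\bar\vy_i$ depends only on $\pi(1),\ldots,\pi(i-1)$. We can thus choose the values of $\pi$ in order, each time making $d_i$ as small as possible. Then
\begin{equation}\label{eq:nearest}
d_i\le\delta\|\bar\vy_i\|,\qquad d_i\le\|\bar\vy_i-\bar\vy_j\|\quad(1\le j<i).
\end{equation}
Let $m$ maximize $(8B+1)^j\gamma_j$ over $j$, and put $\gamma=\gamma_m$ and $\vo=\sum_{j<m}c_1d_jR_j\ve_j$. Maximality gives
\begin{equation}\label{eq:last}
\max\{G,\|\vo\|\}\le G_\pi\le B_1\gamma,\qquad B\sum_{j>m}\gamma_j\le\gamma/8 .
\end{equation}

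Write $\bar\vy_i=p_i\ve_0+\bar\vy_i^\perp$, where $\bar\vy_i^\perp\perp\ve_0$. For each $i\le m$, at most one of the values $\rho\in\{4\delta,4^2\delta,\ldots,4^{s+1}\delta\}$ satisfies $\rho|p_i|/2<\|\bar\vy_i^\perp\|<2\rho|p_i|$. Choose a value that satisfies this for no $i\le m$. Then
\begin{equation}\label{eq:offline}
\big|\rho|p_i|-\|\bar\vy_i^\perp\|\big|\ge\tfrac12\max\{\rho|p_i|,\|\bar\vy_i^\perp\|\}\ge\tfrac{\rho}{4}\|\bar\vy_i\|\ge d_i\qquad(i\le m).
\end{equation}

Now start from $\vx=\ve_0+\vxi$ and prescribe the increments $\vD_i=c_1d_i\ve_i$ for $i<m$, and $\vD_m=c_1d_m\sgn(R_m)\vv$. These determine $\vb_1,\ldots,\vb_m$. By \eqref{eq:expand}, the first $m$ query points are $\vy_i=\bar\vy_i+p_i\vxi$. The linear map $\vy\mapsto\vy+(\ve_0^T\vy)\vxi$ changes norms by a factor between $1/2$ and $2$. Hence $\|\vw_i\|\le2d_i$, and $\|\vy_i-\vy_j\|\ge d_i/2$ for $j<i$ by \eqref{eq:nearest}. Moreover, every $\vy$ with $\|\vy-\vy_i\|\le d_i/4$ satisfies
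\begin{equation}\label{eq:ball}
\|\vy-\bar\vy_i\|\le2\rho\|\bar\vy_i\|,\qquad\|\vy\|\ge\|\bar\vy_i\|/2\ge d_i/(2\delta).
\end{equation}
Since $\bar\vy_i\in E$ and $4\rho\le\tau$, all such points lie in $K$.

We realize the prescribed gradients one at a time. Let $V_0=0$ and
\[
\vc_i=\vb_i-\nabla V_{i-1}(\vy_i),\qquad V_i(\vy)=V_{i-1}(\vy)+\vc_i^T(\vy-\vy_i)\,\chi\big(4(\vy-\vy_i)/d_i\big).
\]
Suppose inductively that $\nabla V_{i-1}(\vy_j)=\vb_j$ for $j<i$. Comparing with the parent $\pi(i)$ gives
\[
\|\vc_i\|\le\|\vD_i\|+N(V_{i-1})\|\vw_i\|\le\big(c_1+2N(V_{i-1})\big)d_i .
\]
If $d_i=0$, then $\vc_i=\vzero$ and we take $V_i=V_{i-1}$. Otherwise the new bump vanishes near all earlier query points. In both cases $\nabla V_i(\vy_j)=\vb_j$ for $j\le i$. By \eqref{eq:ball},
\[
N(V_i)\le N(V_{i-1})+2C_0\big(c_1+2N(V_{i-1})\big),
\]
so $N(V_m)\le(1+4C_0)^sc_1=\eta$. Put $V_{\vxi,\vv}=V_m$. The construction is continuous in $(\vxi,\vv)$, which proves (a), and \eqref{eq:ball} proves (b).

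The distance from $\vy_i$ to $\R\ve_0$ is $\|p_i\vxi+\bar\vy_i^\perp\|$. If $\|\vxi\|=\rho$, this is at least $d_i$ by \eqref{eq:offline}, which proves (c).

In (d), the step visits $\vy_1,\ldots,\vy_m\in K$ and receives the prescribed gradients. By \eqref{eq:expand},
\[
\vx^+=q\vx+\vo+\gamma\vv+\sum_{j>m}R_j\vD_j .
\]
Lemma~\ref{lem:sens}(b) and \eqref{eq:last} bound the norm of the last sum by $\gamma\|\vx\|/8\le\gamma/4$. \qed
\end{proof}

\subsection{Steering the Whole Run}

Call a step \emph{sensitive} at $\omega$ if $G(\omega)\ge D\delta|q(\omega)|$, and define
\[
\Gamma(\omega)=\begin{cases}|q(\omega)|+G(\omega)/(8B_1)&\text{if the step is sensitive},\\ |q(\omega)|-sB\,G(\omega)&\text{otherwise}.\end{cases}
\]
Our bound on $\delta$ ensures that $\Gamma\ge|q|/2$. We now steer all sensitive steps with a single function. The difficulty is that a bump intended for a later step can be hit earlier. This moves the run, and with it the place where the bump should be. A fixed point resolves the circularity.

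\begin{lemma}\label{lem:run}
Fix a schedule and $\omega>0$ with $P(\omega)\ne0$. There exist an $\eta$-bowl of curvature $\omega$ on $\R^{sT+1}$ and a unit vector $\vx_0$ such that $\|\vx_{k+1}\|\ge\Gamma_k(\omega)\|\vx_k\|$ for all $0\le k<T$.
\end{lemma}
\begin{proof}
We will have $N(V)\le\eta$, so Lemma~\ref{lem:sens}(b) takes care of the insensitive steps. Let $k_1<\cdots<k_J$ be the sensitive steps, and put $k_0=-1$. If $J=0$, take $V=0$.

\smallskip\noindent\emph{Directions.} Label an orthonormal basis as $\vx_0$ and $\ve_{k,j}$, where $0\le k<T$ and $1\le j\le s$. We define unit vectors $\vu_k$ in the span of $\vx_0$ and the $\ve_{l,j}$ with $l<k$. Start with $\vu_0=\vx_0$. At an insensitive step, let $\vu_{k+1}=\sgn(q_k)\vu_k$. At a sensitive step, apply Lemma~\ref{lem:steer} to $\vu_k,\ve_{k,1},\ldots,\ve_{k,s}$, and give the resulting objects the index $k$. Then set
\[
\vv_k^\circ=\tfrac14\big(\sgn(q_k)\vu_k+\ve_{k,m_k}\big),\qquad\vz_k=q_k\vu_k+\vo_k+\gamma_k\vv_k^\circ,\qquad\vu_{k+1}=\frac{\vz_k}{\|\vz_k\|}.
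\]
Sensitivity gives
\begin{equation}\label{eq:qsmall}
|q_k|\le\frac{B_1\gamma_k}{D\delta}=\frac{\gamma_k}{32\tau},\qquad\text{and so}\qquad\rho_k|q_k|\le\frac{\gamma_k}{128}.
\end{equation}
As $B_1+1\le1/(32\tau)$, we get $\|\vz_k\|\le\gamma_k/(16\tau)$. Hence $\ve_{k,m_k}^T\vu_{k+1}\ge4\tau$.

\smallskip\noindent\emph{The cones $K_k$ meet only at the origin.} Let $k<k'$ be sensitive, and let $l\ge k$ be the last sensitive step before $k'$. Then $\vu_{k'}=\pm\vu_{l+1}$. Let $\Pi$ be the orthogonal projection onto the span of $\ve_{l,m_l},\ve_{k',1},\ldots,\ve_{k',s}$. It vanishes on $E_k$, and $\|\Pi\vy\|\ge4\tau\|\vy\|$ on $E_{k'}$. A point $\vy\in K_k\cap K_{k'}$ therefore satisfies
\[
\big(4\tau(1-\tau)-\tau\big)\|\vy\|\le\|\Pi\vy\|\le\tau\|\vy\|,
\]
which forces $\vy=\vzero$.

\smallskip\noindent\emph{A family of functions.} From here on, a superscript $i$ refers to step $k_i$. For a large $t_*>1$, consider the compact convex sets
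\[
Z_i=\{t(\vu^i+\vxi):\ 1/t_*\le t\le t_*,\ \vxi\perp\vu^i,\ \|\vxi\|\le\rho^i\}.
\]
Note that $\vu^i$ is an interior point of $Z_i$. Our parameters are points $\vp_i=t_i(\vu^i+\vxi_i)\in Z_i$ and vectors $\vv_i$ in the closed unit ball, for $1\le i\le J$. Let $S_i=\prod_{k_{i-1}<k<k_i}|q_k|$ and $\ell_0=1$, and define
\[
A_i=\ell_{i-1}S_it_i,\qquad\ell_i=A_i\|\vz^i\|,\qquad V=\sum_{i=1}^JA_i^2\,V^i_{\vxi_i,\vv_i}(\cdot/A_i).
\]
The summands have disjoint supports, so $N(V)\le\eta$. On $K^i$, only the $i$-th summand contributes to $\nabla V$.

We run the method on this bowl in separate pieces. Let $\vX_i$ be the result of the steps $k_{i-1}<k<k_i$, started from $\ell_{i-1}\vu_{k_{i-1}+1}$. Let $\vY_i$ be the result of step $k_i$, started from $A_i(\vu^i+\vxi_i)$. The pieces join into the true run from $\vx_0$ if
\begin{equation}\label{eq:match}
\vX_i=A_i(\vu^i+\vxi_i),\qquad\vY_i=A_i\vz^i\qquad(1\le i\le J).
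\end{equation}

\smallskip\noindent\emph{The fixed point.} Update all parameters by the continuous map
\[
\vp_i\mapsto\operatorname{Proj}_{Z_i}\Big(\frac{\vX_i}{\ell_{i-1}S_i}\Big),\qquad\vv_i\mapsto\vv_i-\frac{\vY_i/A_i-\vz^i}{\gamma^i}.
\]
By Lemma~\ref{lem:steer}(d), the new $\vv_i$ is within $1/4$ of $\vv_{k_i}^\circ-q^i\vxi_i/\gamma^i$. By \eqref{eq:qsmall}, its norm is at most $\frac14+\frac12+\frac1{128}<1$. Brouwer's theorem gives a fixed point, at which the second equation in \eqref{eq:match} holds.

Suppose that $\vp_i$ lies on the boundary of $Z_i$ at this fixed point. If $V$ were zero, the query points leading to $\vX_i$ would be $\ell_{i-1}$ times a fixed finite set of multiples of $\vu^i$. These points lie in $K^i$, so they avoid the support of every summand other than the $i$-th. They avoid that support too. If $\|\vxi_i\|=\rho^i$, this is Lemma~\ref{lem:steer}(c). If $t_i\in\{1/t_*,t_*\}$, it follows from Lemma~\ref{lem:steer}(b), once $t_*$ is large enough, and the required size of $t_*$ does not depend on the parameters. So this piece of the run never meets the support of $V$, and $\vX_i=\ell_{i-1}S_i\vu^i$. But then $\vp_i=\vu^i$ is interior, a contradiction.

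Thus each $\vp_i$ is interior, the projection does not move its argument, and \eqref{eq:match} holds. At a sensitive step $k$, \eqref{eq:qsmall} now gives
\[
\frac{\|\vx_{k+1}\|}{\|\vx_k\|}\ge\frac{|\vu_k^T\vz_k|}{1+\rho_k}=\frac{|q_k|+\gamma_k/4}{1+\rho_k}\ge|q_k|+\frac{\gamma_k}{8}\ge\Gamma_k(\omega),
\]
as required. \qed
\end{proof}

\subsection{Averaging over the Curvature}\label{sec:average}

It remains to choose $\omega$. The following inequality concerns one step at a time, so the order of the steps plays no role.

\begin{lemma}\label{lem:average}
There is $\delta>0$, depending only on $s$ and $\eta$, such that for $\theta=1/2+\delta$, every $\omega_0\in(0,1/16]$ and every $s$-stage step,
\[
\int_{\omega_0}^1\log\big(\Gamma\,|q|\big)\,d\nu\ge-C_\delta\,\omega_0^\theta .
\]
\end{lemma}
\begin{proof}
If some $G_\pi$ vanishes identically, then $q\equiv1$ by Lemma~\ref{lem:sens}(c), and $\Gamma\equiv1$. Assume otherwise. By Lemma~\ref{lem:sens}(a), the function
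\[
\hat G(t)=\min_\pi\ \sup_{0<\omega\le t}G_\pi(\omega)/\omega
\]
is positive, continuous and nondecreasing. So there is $\sigma_0>0$ with $\sigma_0\hat G(\sigma_0)=\delta$. Let $\zeta_j$ be the complex roots of $q$, with multiplicity, and define
\[
\beta_j=\max\{|\zeta_j|,\omega_0\},\quad\beta=\min_j\beta_j,\quad\sigma=\max\{\omega_0,\min\{\sigma_0,\beta\}\},\quad W=(\omega_0/\sigma)^\theta .
\]
We take $\beta=\infty$ if there are no roots. Note that $\sigma\le\beta$.

Let $q^*(\omega)=\prod_j(1-\omega/\beta_j)$. For $\omega\ge\omega_0$, the triangle inequality gives $|1-\omega/\zeta_j|\ge|1-\omega/\beta_j|$. Hence both terms of
\[
\Phi=\log\frac{|q|}{|q^*|}+\log\Big(1+\frac{G}{8B_1|q|}\Big)
\]
are nonnegative. An insensitive step has $G/|q|\le D\min\{G/|q|,\delta\}$ and $sBG/|q|\le1/2$. So, apart from finitely many $\omega$,
\begin{equation}\label{eq:split}
\log(\Gamma|q|)\ge2\log|q^*|-C\min\{G/|q|,\delta\}+\Phi .
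\end{equation}

\smallskip\noindent\emph{The first two terms.} By Lemma~\ref{lem:nu} and $\cot(\pi\theta)\ge-4\delta$, the integral of $\log|q^*|$ over $[\omega_0,\infty)$ is at least $-C\delta W$. The part over $[1,\infty)$ is at most
\[
s\int_1^\infty\log(1+\omega/\sigma)\,d\nu\le C\omega_0^\theta\big(1+\max\{0,\log(1/\sigma)\}\big)\le\delta W+C_\delta\omega_0^\theta .
\]
Next, suppose $\omega_0\le\omega\le\sigma/2$. Then $\sigma\le\sigma_0$, and all roots have modulus at least $\sigma$. Hence $|q(\omega)|\ge2^{-s}$ and $G(\omega)\le\omega\hat G(\sigma_0)\le\delta\omega/\sigma$. For larger $\omega$ we bound the minimum in \eqref{eq:split} by $\delta$. Now \eqref{eq:tails} gives $\int\min\{G/|q|,\delta\}\,d\nu\le C\delta W$. Altogether,
\begin{equation}\label{eq:deficit}
\int_{\omega_0}^1\log(\Gamma|q|)\,d\nu\ge\int_{\omega_0}^1\Phi\,d\nu-C_2\,\delta W-C_\delta\omega_0^\theta ,
\end{equation}
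where $C_2$ does not depend on $\delta$.

\smallskip\noindent\emph{The gain.} Let $M\ge1$ be a constant to be chosen, and assume $\delta\le1/M$. If $\sigma>1/(4M)$, then $\delta W\le4\omega_0^\theta$, and we are done since $\Phi\ge0$. Assume $\sigma\le1/(4M)$. There are two cases.

\smallskip\noindent\emph{Case 1: $\beta>2M\sigma$.} Here the step reacts to perturbations at curvatures well below its first root. We have $\sigma_0\le\sigma$, and $|q|\le2^s$ on $I=[M\sigma,2M\sigma]\subset[\omega_0,1]$. Apply Lemma~\ref{lem:remez} with $a=1/(2\cdot s!)$ to each polynomial $G_\pi^2/\omega^2$. On at least half of $I$, we obtain
\[
G(\omega)\ge c\,\omega\hat G(\sigma_0)\ge cM\delta,
\]
and hence $\Phi\ge cM\delta$. This set has $\nu$-measure at least $cM^{-\theta}W$. Since $\theta\le3/4$,
\begin{equation}\label{eq:gain1}
\int_{\omega_0}^1\Phi\,d\nu\ge cM^{1/4}\,\delta W .
\end{equation}

\smallskip\noindent\emph{Case 2: $\beta\le2M\sigma$.} Let $\zeta$ be a root with $\max\{|\zeta|,\omega_0\}=\beta$. For each power of two $t\in[\delta,1/2]$, let $I_t=[(1+t)\beta,(1+2t)\beta]\subset[\omega_0,1]$. We claim that $\Phi\ge c\delta/t$ on at least half of $I_t$.

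Suppose first that $|\zeta-\beta|\ge t\beta$. Since $\operatorname{Re}\zeta\le\beta$, every $\omega\in I_t$ satisfies
\[
|\omega-\zeta|^2\ge(\omega-\beta)^2+|\beta-\zeta|^2\ge\tfrac54(\omega-\beta)^2 .
\]
As $|\zeta|\le\beta$, this gives $|q/q^*|\ge\sqrt5/2$ on $I_t$, and the claim follows.

Suppose instead that $|\zeta-\beta|<t\beta$. Then $\zeta$ is within $3|I_t|$ of every point of $I_t$. Write $q(\omega)=\int_\zeta^\omega q'$ and apply Lemma~\ref{lem:remez} to $q'$ with $a=1/2$. On at least half of $I_t$ we get $|q(\omega)|\le Ct\beta|q'(\omega)|$. There Lemma~\ref{lem:sens}(c) gives $G/|q|\ge c\delta/t$, and the claim follows again.

Any half of $I_t$ has $\nu$-measure at least $ct(\omega_0/\beta)^\theta\ge ctW/(2M)$. The $\lfloor\log_2(1/\delta)\rfloor$ intervals $I_t$ do not overlap, so
\begin{equation}\label{eq:gain2}
\int_{\omega_0}^1\Phi\,d\nu\ge\frac{c\log(1/\delta)}{M}\,\delta W .
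\end{equation}

The constants $c$ in \eqref{eq:gain1} and \eqref{eq:gain2} depend on neither $M$ nor $\delta$. Choose $M$ so that $cM^{1/4}\ge C_2$, and then $\delta$ so small that also $c\log(1/\delta)/M\ge C_2$. In both cases \eqref{eq:deficit} gives the result. \qed
\end{proof}

We fix this $\delta$, and combine the lemmas.

\begin{theorem}\label{thm:fixed}
For every $s\ge1$ and $\eta\in(0,1/2]$, there are constants $\theta>1/2$ and $C$ with the following property. Let $\kappa=L/\mu\ge64$. For every $s$-stage schedule of length $T$, there exist $\omega\in[2\mu,L/2]$, an $\eta$-bowl of curvature $\omega$ on $\R^{sT+1}$ and a unit vector $\vx_0$ such that
\begin{equation}\label{eq:product}
\|\vx_T\|\cdot|P(\omega)|\ge\exp\big(-CT\kappa^{-\theta}\big).
\end{equation}
In particular, $\|\vx_T\|^2\ge\exp(-CT\kappa^{-\theta})$ either on this bowl or on $\frac\omega2\|\vy\|^2$.
\end{theorem}
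\begin{proof}
Multiplying $f$ by a constant and dividing the coefficients by it does not change the run. So assume $L=2$, and put $\omega_0=2\mu=4/\kappa\le1/16$. By \eqref{eq:tails}, $\nu([\omega_0,1])\ge1/2$. Sum Lemma~\ref{lem:average} over the $T$ steps. It follows that some $\omega\in[\omega_0,1]$ with $P(\omega)\ne0$ satisfies
\[
|P(\omega)|\prod_{k=0}^{T-1}\Gamma_k(\omega)\ge\exp\big(-2C_\delta T\omega_0^\theta\big).
\]
Lemma~\ref{lem:run} gives a bowl with $\|\vx_T\|\ge\prod_k\Gamma_k(\omega)$, which proves \eqref{eq:product}. For the last statement, take the larger of the two factors in \eqref{eq:product}. \qed
\end{proof}

\section{Exact and Adaptive Variants}\label{sec:variants}

\subsection{CGD with the Exact Hessian}

A finite difference of gradients is a product with an averaged Hessian. We can make that average the true Hessian at each iterate.

\begin{theorem}\label{thm:exact}
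Theorem~\ref{thm:fixed} also holds for exact CGD, with arbitrary real schedules $(\alpha_k,\lambda_k)_k$.
\end{theorem}
\begin{proof}
CGD-FD with the same $(\alpha_k,\lambda_k)$ and $r_k=1$ has the same polynomial $P$. Apply Theorem~\ref{thm:fixed} to it with a tolerance $\eta'\le\eta$, and let $f$ be the resulting bowl. No iterate is $\vzero$, since $\vx_T\ne\vzero$. For every point $\vp$,
\[
\nabla f(\vp+\nabla f(\vp))-\nabla f(\vp)=\omega(I+M_\vp)\nabla f(\vp),\quad M_\vp=\int_0^1\nabla^2V(\vp+t\nabla f(\vp))\,dt .
\]
The matrix $M_\vp$ is symmetric and has norm at most $\eta'$. For each distinct iterate $\vp$, add to $V$ the function
\[
\tfrac12(\vy-\vp)^T\big(M_\vp-\nabla^2V(\vp)\big)(\vy-\vp)\,\chi\big((\vy-\vp)/d\big).
\]
Take $d>0$ so small that the balls of radius $d$ about these points are disjoint and avoid the origin. The gradients at the iterates are unchanged, and the Hessian of $f$ at $\vp$ becomes $\omega(I+M_\vp)$. So exact CGD on the new function generates the same iterates. The new perturbation has Hessian norm at most an absolute constant times $\eta'$. This is at most $\eta$ for a suitable $\eta'$. \qed
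\end{proof}

\subsection{Regular Adaptive Rules}

We now let the coefficients depend on the objective. The idea is to combine hard functions for many schedules, with weights chosen so that the rule responds with a schedule for which all the active components are hard.

\begin{theorem}\label{thm:main}
For every $s\ge1$ there are constants $\theta>1/2$ and $C$ with the following property. Let $\kappa\ge64$ and $T\ge1$. For every regular rule for an $s$-stage method, or for exact CGD, there is an instance on which
\[
\|\vx_T\|^2\ge\tfrac14\exp\big(-CT\kappa^{-\theta}\big).
\]
There is also an instance on which $\min_{1\le k\le T}\|\vx_k\|^2\ge\frac1{4T}\exp(-CT\kappa^{-\theta})$.
\end{theorem}
\begin{proof}
Take $\theta$ and $C$ from Theorem~\ref{thm:fixed} or~\ref{thm:exact} with $\eta=1/2$, and write $e_T=\exp(-CT\kappa^{-\theta})$.

We first keep the gradients away from zero. Let $f^\circ(\vy)=\frac12\sum_{j=1}^{sT+1}\omega_jy_j^2$ with distinct $\omega_j\in[\mu,L]$. Let $\vx^\circ$ have equal coordinates and $\|\vx^\circ\|^2=1/2$. Consider any instance that has $(f^\circ,\vx^\circ)$ as a direct summand. At each query point, the coordinates of this summand are $Q(\omega_j)x_j^\circ$, for a polynomial $Q$ of degree at most $sT$ with $Q(0)=1$. By Lagrange interpolation, $\max_j|Q(\omega_j)|$ has a positive lower bound independent of $Q$. Hence all such instances lie in one set $\mathcal{I}(g_0)$. On them the rule is continuous, and takes its values in a closed cube $\mathcal{C}$ of schedules.

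For each schedule in $\mathcal{C}$ there are a bowl and a unit starting point with $\|\vx_T\|^2\ge e_T$. On the same bowl, $\|\vx_T\|^2>e_T/2$ for all nearby schedules. Choose a finite cover of $\mathcal{C}$ by such neighbourhoods, with bowls $f_i$ and starting points $\vx^{(i)}$. Let $(\varphi_i)$ be a continuous partition of unity subordinate to this cover.

For a bowl $f$ and $t>0$, let $f^{[t]}(\vy)=t^2f(\vy/t)$, and let $f^{[0]}$ be its quadratic part. Under a fixed schedule, the run on $f^{[t]}$ from $t\vx$ is $t$ times the run on $f$ from $\vx$. The function $f^{[t]}$ equals $f^{[0]}$ outside a ball of radius $\mathcal{O}(t)$. Inside that ball, the values, gradients and products $H\nabla f$ of both functions are $\mathcal{O}(t)$. So $t\mapsto f^{[t]}$ is continuous on $[0,1]$ in the sense of Definition~\ref{def:regular}.

For $\Theta\in\mathcal{C}$, put $t_i=\sqrt{\varphi_i(\Theta)/2}$ and form the instance
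\[
F_\Theta=f^\circ\oplus\bigoplus_if_i^{[t_i]},\qquad\vx_\Theta=\big(\vx^\circ,(t_i\vx^{(i)})_i\big).
\]
The map $\Theta\mapsto\mathcal{R}(F_\Theta,\vx_\Theta)$ is continuous from $\mathcal{C}$ to itself, so it has a fixed point $\Theta$. On the corresponding instance the rule uses the schedule $\Theta$, under which the summands evolve independently. Every summand with $t_i>0$ is hard for $\Theta$. Hence $\|\vx_T\|^2\ge\sum_it_i^2\,e_T/2=e_T/4$.

For the second statement, apply Theorem~\ref{thm:fixed} or~\ref{thm:exact} to each of the $T$ initial segments of a schedule. Take the direct sum of the $T$ bowls, each scaled by $t=T^{-1/2}$. On this sum, $\|\vx_k\|^2\ge e_T/T$ for every $1\le k\le T$. Use these sums in place of the $f_i$, scale them summand by summand, and repeat the argument above with these $T$ inequalities. \qed
\end{proof}

\begin{corollary}\label{cor:rates}
Consider an $s$-stage method, or exact CGD, whose rule is regular on every class $\F_{\mu,L}$. There are $\theta>1/2$ and $c>0$, depending only on $s$, such that:
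\begin{enumerate}
\item For $\kappa\ge64$ and $\epsilon\le1/16$, a guarantee $\|\vx_T-\vx^*\|^2\le\epsilon\|\vx_0-\vx^*\|^2$ on $\F_{\mu,L}$ requires $T\ge c\,\kappa^\theta\log(1/\epsilon)$.
\item For every $T\ge1$, there are a convex $L$-smooth $f$ and a point $\vx_0\neq\vx^*$ with
\[
f(\vx_T)-f(\vx^*)\ge c\,L\|\vx_0-\vx^*\|^2\,T^{-1/\theta}.
\]
\end{enumerate}
Here $\vx^*$ is the minimizer of $f$.
\end{corollary}
\begin{proof}
Theorem~\ref{thm:main} gives $CT\kappa^{-\theta}\ge\log\frac1{4\epsilon}\ge\frac12\log\frac1\epsilon$, which is the first part. For the second, take $\kappa=64\,T^{1/\theta}$. Then $\|\vx_T\|^2\ge e^{-C}/4$, and $f(\vx_T)\ge\frac{L}{2\kappa}\|\vx_T\|^2$. \qed
\end{proof}

\begin{remark}
Each class above contains GD with the silver schedule \cite{silver}. So for every $s$, the best exponent of $\kappa$ achievable by regular rules lies strictly above $1/2$, and is at most $1/\log_2(1+\sqrt2)\approx0.7864$.
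\end{remark}

\section{Reinterpretation of Negative Gradient Regularization}

On a quadratic, a CGD step with $\alpha=a+b$ and $\lambda=-ab/(2(a+b))$ has the polynomial $(1-a\omega)(1-b\omega)$. A negative penalty thus packs two GD steps, of sizes $a$ and $b$, into one. Pairing the $2T$ Chebyshev step-sizes of \cite{young} in this way gives
\[
\max_{\omega\in[\mu,L]}|P(\omega)|\le2\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^{2T}\le e^{-3T/\sqrt\kappa}\qquad(T\ge\sqrt\kappa).
\]
Agarwal, Goel and Zhang \cite{fractal} observed numerically that a carefully ordered Chebyshev schedule can fail on a convex function that is not quadratic. One might hope to repair this with a better order, well-placed trial points, or extra corrective gradients. No repair with a bounded number of stages exists.

\begin{corollary}\label{cor:diverge}
Fix $s\ge1$, $a>0$ and $\eta\in(0,1/2]$, and let $\kappa$ be large enough in terms of these. Suppose that an $s$-stage or exact CGD schedule satisfies $|P(\omega)|\le e^{-aT/\sqrt\kappa}$ on $[\mu,L]$. Then, on some $\eta$-bowl in $\F_{\mu,L}$ and from some $\vx_0\ne\vzero$,
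\[
\|\vx_T\|\ge e^{aT/(2\sqrt\kappa)}\|\vx_0\|.
\]
\end{corollary}
\begin{proof}
By \eqref{eq:product}, $\log\|\vx_T\|\ge T(a\kappa^{-1/2}-C\kappa^{-\theta})$. Since $\theta>1/2$, the second term is at most half of the first for large $\kappa$. \qed
\end{proof}

With $\eta=0.01$, the function in Corollary~\ref{cor:diverge} has condition number below $1.03$ and is exactly quadratic near its minimizer. A local analysis therefore cannot detect the failure, and there is no conflict with local rates such as those of \cite{arata}. The improved conditioning of a negatively penalized quadratic is real, but it does not yield Nesterov's global guarantee.

\section{Conclusions and Future Work}

We have shown that reshaping the landscape with a penalty on the gradient norm cannot deliver the worst-case speed of momentum, whatever signed schedule or regular rule is used. The cause is that gradients are discarded after a bounded number of evaluations. On quadratics this costs nothing, while arbitrarily close to quadratics it costs a power of the condition number.

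Several questions remain. The first is to determine the best exponent for $s$ stages. We do not know whether a fixed two-stage schedule can beat the silver exponent, or whether the gap above $1/2$ can be made independent of $s$. The second is to cover discontinuous and randomized rules, which are more powerful than fixed schedules when $s=1$ \cite{div}. The third concerns variants that leave our model, such as coordinate-dependent penalties and the quasi-Newton form of CGD in \cite{cgd}, which keeps a matrix between iterations.

\begin{thebibliography}{99}

\bibitem{fractal}
Agarwal, N., Goel, S., Zhang, C.: Acceleration via fractal learning rate schedules. In: ICML (2021)

\bibitem{arcsine}
Altschuler, J.M., Parrilo, P.A.: Acceleration by random stepsizes: hedging, equalization, and the arcsine stepsize schedule. arXiv:2412.05790 (2024)

\bibitem{silver}
Altschuler, J.M., Parrilo, P.A.: Acceleration by stepsize hedging: multi-step descent and the silver stepsize schedule. J. ACM \textbf{72}(2), Article 12 (2025)

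\bibitem{arata}
Arata, S.: Instance-wise acceleration of the heavy-ball method via negative gradient norm regularization. arXiv:2612.23803 (2026)

\bibitem{arjevani}
Arjevani, Y., Shamir, O.: On the iteration complexity of oblivious first-order optimization algorithms. In: ICML (2016)

\bibitem{barrett}
Barrett, D.G.T., Dherin, B.: Implicit gradient regularization. In: ICLR (2021)

\bibitem{div}
Divilkovskiy, M.: Adaptive gradient descent breaks the silver rate. arXiv:2612.38130 (2026)

\bibitem{sam}
Foret, P., Kleiner, A., Mobahi, H., Neyshabur, B.: Sharpness-aware minimization for efficiently improving generalization. In: ICLR (2021)

\bibitem{goujaud}
Goujaud, B., Taylor, A., Dieuleveut, A.: Provable non-accelerations of the heavy-ball method. arXiv:2307.11291 (2023)

\bibitem{jeong}
Jeong, Y., Hong, Y.: Silver rate is sharp for gradient descent. arXiv:2611.30100 (2026)

\bibitem{kakade}
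Kakade, S.M., Foster, D.P.: Deterministic calibration and Nash equilibrium. J. Comput. Syst. Sci. \textbf{74}(1), 115--130 (2008)

\bibitem{karakida}
Karakida, R., Takase, T., Hayase, T., Osawa, K.: Understanding gradient regularization in deep learning: efficient finite-difference computation and implicit bias. In: ICML (2023)

\bibitem{machen}
Ma, J., Chen, Y.: A lower bound for stepsize-based acceleration of gradient descent. arXiv:2608.10418 (2026)

\bibitem{mazhang}
Ma, J., Zhang, J.: A lower bound for the heavy-ball method on smooth convex functions. arXiv:2609.08656 (2026)

\bibitem{ny}
Nemirovsky, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley (1983)

\bibitem{nesterov}
Nesterov, Y.: A method of solving a convex programming problem with convergence rate $O(1/k^2)$. Dokl. Akad. Nauk SSSR \textbf{269}(3), 543--547 (1983)

\bibitem{cgd}
Saxena, S., Bodas, T., Yardi, A.: CGD: modifying the loss landscape by gradient regularization. arXiv:2504.16182 (2025)

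\bibitem{yeliu}
Ye, Y., Liu, K.: Silver rate is (almost) optimal for gradient descent. arXiv:2609.09152 (2026)

\bibitem{young}
Young, D.: On Richardson's method for solving linear systems with positive definite matrices. J. Math. Phys. \textbf{32}, 243--255 (1953)

\end{thebibliography}

\end{document}
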